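# The Regret of Deterministic Truthful Multi-armed Bandit Mechanisms for Every Set of Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic multi-armed bandit (MAB) mechanisms that are truthful for every realization of the clicks are known to suffer regret $\Omega(T^{2/3})$ over $T$ rounds. We show that this rate reflects the set $V$ of values that a click can have. For $K$ agents and every $V\subseteq(0,1]$ containing $1$, we determine the optimal worst case welfare regret up to one logarithmic factor. It is
$$\sqrt{KT}+\sup\ \min\Big\{T(y-x),\ \frac{K\,y(1-x)}{(y-x)^2}\Big\},$$
where the supremum is over intervals $[x,y]\subseteq[0,1]$ containing two points of $V$. Every exponent of $T$ from $1/2$ to $2/3$ occurs. When distinct values are at least $\eta$ apart, as with whole cents, any bandit algorithm can be made dominant strategy incentive compatible (DSIC) and individually rational (IR), without added randomness, at an additive cost of $O(K\eta^{-2}\log T)$. This cost is necessary. For fixed $K$ and $\eta$, one deterministic mechanism then has regret $O(\log T)$ on each instance and $O(\sqrt T)$ in the worst case. We also extend the construction to multiple slots.

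## 1 Introduction

In a sponsored search auction (SSA), a planner repeatedly gives an ad slot to one of $K$ agents. Each agent has an unknown click through rate (CTR), which must be learnt, and a private value per click, which must be elicited. If the values were public, a bandit algorithm would lose $O(\sqrt{KT})$ welfare in the worst case and $O(\log T)$ on each fixed instance [1].

Incentives appear to make the problem much harder. Babaioff, Sharma and Slivkins [4] proved an $\Omega(T^{2/3})$ bound for deterministic mechanisms that are truthful for every click realization. The winner's price depends on what would have happened at lower bids, and hence on clicks that were never observed.

Padmanabhan et al. [13] asked whether such mechanisms can nevertheless have logarithmic regret. They let the planner choose a resolution $\Delta$ and ignore all losses below it. Their mechanism has $O(\log T)$ loss in this sense, but its ordinary regret can be almost linear in $T$.

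We count every loss, and study the resolution of the values instead. A price only has to separate the values that win from the values that lose. It need not be known more precisely than the values are spaced.

> **Pricing without finishing the learning: an example.** Suppose values are whole cents. A short exploration shows that agent 1 deserves the slot exactly when her value exceeds some number strictly between 39 and 41 cents. The planner posts the price 40. Values of 41 or more win, and values of 39 or less lose. Only the value 40 is undecided, and an agent with that value gains nothing whether or not she is shown. The planner can go on learning whether to show her without affecting her incentives.

### Contributions

(1) For every value set $V$, we determine the optimal worst case regret of deterministic DSIC and IR mechanisms up to a factor $O(\log T)$ (Theorem 4). Truthfulness is exact and holds in each round for every click realization, as in [13]. Table 1 gives examples.

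(2) For finite $V$, we turn any bandit algorithm into a truthful mechanism at an additive cost of $O(K\eta^{-2}\log T)$ (Theorem 5). This gives logarithmic regret with no tolerance. On the uniform grid the additive term is optimal up to a constant (Corollary 1).

(3) For finite $V$ and multiple slots, we obtain $O(\log T)$ regret on each instance with positive CTRs, and $\tilde O(\sqrt T)$ regret in the worst case (Theorem 6). Here truthfulness is in expectation over how far the current user scrolls.

| Value set $V$ | Optimal regret, up to a factor $\log T$ |
|---|---|
| $(0,1]$ | $K^{1/3}T^{2/3}$ |
| $\{1,\frac12,\frac13,\dots\}$ | $K^{2/5}T^{3/5}$ |
| $\{k^{-\alpha}:k\ge1\}$, fixed $\alpha>0$ | $K^{\frac{\alpha+1}{2\alpha+3}}\,T^{\frac{\alpha+2}{2\alpha+3}}$ |
| $\{(1+\eta)^{-k}:k\ge0\}$, $\eta\le1$, large $T$ | $\sqrt{KT/\eta}$ |
| $\{\eta,2\eta,\dots,1\}$ | $\sqrt{KT}+\min\{K/\eta^2,\ K^{1/3}T^{2/3}\}$ |

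*Table 1: Instances of Theorem 4.*

## 2 Relevant Work

The closest works are [4] and [13]. Babaioff et al. [4] prove the welfare bound $\Omega(T^{2/3})$ for two agents, and $\Omega(K^{1/3}T^{2/3})$ for rules that separate exploration from exploitation. Devanur and Kakade [5] prove a $T^{2/3}$ bound for revenue. Both arguments use a continuum of bids, on which the allocation determines the payments. Our results are consistent with theirs, and our lower bound builds on their observation that exploration is expensive when one agent bids high.

It is well known that payments need not be unique on other type spaces [9]. We determine how much this freedom is worth for learning.

Earlier improvements on $T^{2/3}$ weaken the incentive guarantee. Babaioff, Kleinberg and Slivkins [3] obtain near-optimal regret with truthfulness in expectation over the mechanism's coins. Their payments have high variance, which is unavoidable for generic reductions of that kind [14]. Hu and Simchi-Levi [10] recently obtained $\tilde O(\sqrt{KT})$ regret under the same notion for adversarial clicks. Feng, Liaw and Zhou [7] obtain $\tilde O(\sqrt T)$ revenue regret for myopic agents. Gatti et al. [8] study multiple slots.

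Our general allocation rule is a form of successive elimination [6]. We borrow two devices from the NewCB rule of [3]: each agent is estimated only from rounds reserved for it, and later estimates are forced to stay consistent with earlier ones.

| | [4] | [3] | [13] | This paper, fixed finite $V$ |
|---|---|---|---|---|
| Deterministic | yes | no | yes | yes |
| Truthfulness | ex post | in expectation | ex post | ex post |
| Loss studied | regret | regret | $\Delta$-regret | regret |
| Loss on a fixed instance | $\tilde O(T^{2/3})$ | $O(\log T)$ | $O(\log T)$ | $O(\log T)$ |
| Worst case regret | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(\sqrt T)$ | almost linear | $\Theta(\sqrt T)$ |

*Table 2: Comparison with earlier work, which allows a continuum of values.*

## 3 The Model: Single Slot SSA

There are $K\ge2$ agents and $T\ge K$ rounds. The planner knows the set $V\subseteq(0,1]$ of possible values, whose largest element is $1$. Agent $i$ has a value $\theta_i\in V$ and submits one bid $b_i\in V$.

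A click realization is a table $\rho\in\{0,1\}^{K\times T}$. In round $t$, a mechanism uses the bids and its past observations to choose an agent $I_t$ and a price $P_t\ge0$. It observes only $\rho_{I_t}(t)$, and charges $P_t$ if there is a click.

To measure regret, we take the entries $\rho_i(t)$ to be independent Bernoulli variables with unknown means $\mu_i\in[0,1]$. Let $W_i=\theta_i\mu_i$, $W_*=\max_iW_i$ and $\Delta_i=W_*-W_i$. The regret is $\mathbb E\sum_t\Delta_{I_t}$ under truthful bids. The worst case regret is its supremum over $\theta\in V^K$ and $\mu\in[0,1]^K$.

Define
$$\Phi=\sup_{\substack{0\le x<y\le1\\ |V\cap[x,y]|\ge2}}\min\Big\{T(y-x),\ \frac{K\,y(1-x)}{(y-x)^2}\Big\},\qquad R=\sqrt{KT}+\Phi,\qquad L=3\log T,$$
with $\Phi=0$ if $V=\{1\}$. The first term in the minimum is the cost of confusing two values in $[x,y]$. The second is the cost of learning a price well enough to tell them apart.

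We use three standard facts. Here $kl$ is the Bernoulli relative entropy.

**(F1)** If $X$ is binomial with parameters $s$ and $\mu$, then $|\sqrt X-\sqrt{s\mu}|\le\sqrt L$ with probability at least $1-2T^{-3}$. This follows from Chernoff's bound and $kl(p,q)\ge(\sqrt p-\sqrt q)^2$.

**(F2)** Every bandit algorithm has regret $\Omega(\sqrt{KT})$ on some Bernoulli instance [2].

**(F3)** Let $\mu$ and $\mu'$ differ only in coordinate $l$. Let $E$ be an event determined by the observations of a run, and let $N_l$ count the displays of $l$ in that run. Then [12, Theorem 14.2 and Lemma 15.1]
$$\mathbb P_\mu(E^c)+\mathbb P_{\mu'}(E)\ge\tfrac12\exp\big(-\mathbb E_\mu[N_l]\,kl(\mu_l,\mu_l')\big).$$
Also $kl(p,q)\le(p-q)^2/(q(1-q))$.

We make no attempt to optimize constants.

## 4 Our Mechanism: $V$-SE

The mechanism eliminates agents slowly. It keeps a suboptimal agent until that agent has cost about $R/K$, up to a logarithm, even if its inferiority was evident earlier. The extra samples serve to price the winner. Set
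$$n=\Big\lceil\frac{10^5RL}{K}\Big\rceil,\quad a=\sqrt{\frac Ln},\quad \nu=\frac{12R^3}{KT^2},\quad d_k=4^{-k},\quad r_k=a\sqrt{d_k}.$$
Let $\kappa$ be the least $k\ge0$ with $d_k\le\nu$. Since $R^4\ge K^2T^2$,
$$a^2\le10^{-5}K/R\le10^{-6}\nu.\tag{1}$$

**Phases.** Phase $k=0,1,\dots$ has $Kn4^k$ rounds, which the agents *own* in rotation. The horizon may cut the last phase short. For a complete phase $k$, let $f_i^k$ be the average of $\rho_i(t)$ over the rounds that $i$ owns in it. This is defined from the table, whether or not $i$ is shown. Lemma 4 checks that the mechanism needs only observed entries.

**Estimates.** Let $w_i^0=f_i^0$. For $1\le k\le\kappa$, let $\sqrt{w_i^k}$ be the number closest to $\sqrt{f_i^k}$ among those within $3r_k$ of $\sqrt{w_i^{k-1}}$. For $k>\kappa$, let $w_i^k=w_i^\kappa$.

**Scores.** Let $c_i=\min\{1,\nu/w_i^0\}$, with $c_i=1$ if $w_i^0=0$. The score of a bid $z$ is
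$$g_i^k(z)=\min\{z,c_i\}\,w_i^0+(z-c_i)^+\,w_i^k .$$
We write $g_i^k$ for $g_i^k(b_i)$. Scores below $\nu$ never change, and no score changes after phase $\kappa$. These two provisions handle values that crowd together near $0$ and near $1$, respectively.

> **Algorithm 1: allocation rule of $V$-SE**
>
> 1. Give each round of phase $0$ to its owner.
> 2. After phase $k$, the *leader* is the agent with the largest $g_i^k$, with ties broken by index. Agent $h$ is *active*, written $h\in A_k$, if
> $$\text{(A1)}\ \ \max_{l\ne h}g_l^0\le4d_k\qquad\text{or}\qquad\text{(A2)}\ \ g_h^k\ge\max_lg_l^k-d_k .$$
> 3. Give each round of phase $k+1$ to its owner if the owner is in $A_k$, and to the leader otherwise.

**Payments.** Phase $0$ is free. Consider an agent $j$ and a round $t$ of phase $k+1$. The *reference run* is the run on $\rho$ with bids $(1,b_{-j})$. The *record* $H$ consists of the entries that this run observes in phases $0,\dots,k$, in rounds given to their owners. If $j$ is shown, its price per click is
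$$p=\inf\{z\in V:\ \text{the bid $z$ gets round $t$ on some table that agrees with $\rho$ on $H$}\}.\tag{2}$$
The other bids are fixed at $b_{-j}$, and $\inf\emptyset=\infty$. We show that the observations determine $p$. We make no claim about the time needed to compute it for an arbitrary $V$.

### 4.1 Properties of $V$-SE

The utility of agent $i$ in round $t$ is $(\theta_i-P_t)\,\mathbb 1[I_t=i]\,\rho_i(t)$. We use the definitions of [13].

**Definition 1 (DSIC).** For all $i,\theta_i,b_{-i},\rho$ and $t$, the bid $\theta_i$ maximizes the utility of $i$ in round $t$.

**Definition 2 (IR).** For all $i,\theta_i,b_{-i},\rho$ and $t$, the bid $\theta_i$ gives $i$ nonnegative utility in round $t$.

**Theorem 1.** *$V$-SE uses only observed clicks, and is DSIC and IR.*

The proof takes five lemmas.

**Lemma 1.** *Suppose that for all $i,b_{-i},\rho,t$ there is $p\in[0,\infty]$ such that bids above $p$ get round $t$, bids below $p$ do not, and any bid that gets it pays $p$ per click. Then the mechanism is DSIC and IR.*

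*Proof.* The truthful bid earns $\rho_i(t)(\theta_i-p)^+$, and no bid earns more. ∎

The lemma puts no restriction on whether a bid equal to $p$ is shown. Next we show that $V$ is well spaced away from $0$ and $1$.

**Lemma 2.** *If $z<z'$ are in $V$ and $z(1-z)>\nu/12$, then $(z'-z)^2\ge Kz(1-z)/R$.*

*Proof.* Let $\ell=\sqrt{Kz(1-z)/R}$. The hypothesis gives $\ell>R/T$, and $K\le R$ gives $\ell<1$. Suppose $z'-z<\ell$. Choose $[x,y]\subseteq[0,1]$ containing $z$ and $z'$ with $R/T<y-x<\ell$. Since $y(1-x)\ge z(1-z)$, both terms in the definition of $\Phi$ exceed $R$. This contradicts $\Phi\le R$. ∎

**Lemma 3.** *On every table, for $0\le z\le z'\le1$ and $k\le k'$:*

- *(a) $0.99\,w_i^0(z'-z)\le g_i^k(z')-g_i^k(z)\le1.01\,w_i^0(z'-z)$.*
- *(b) $g_i^{k'}(z)=g_i^k(z)$ if $k\ge\kappa$ or $g_i^0(z)\le\nu$.*
- *(c) $|g_i^{k'}(z)-g_i^k(z)|\le\min\{7r_k\sqrt{g_i^0(z)},\ d_k/100\}$.*

*Proof.* Part (b) holds because $g_i^0(z)=zw_i^0\le\nu$ implies $z\le c_i$. If $c_i=1$, all scores equal $zw_i^0$ and the rest is immediate.

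Otherwise $w_i^0>\nu$. Summing the permitted steps and using (1),
$$\Big|\sqrt{w_i^{k'}}-\sqrt{w_i^k}\Big|\le3r_k\le0.003\sqrt{w_i^0}.$$
So every $w_i^k$ is within one percent of $w_i^0$, which gives (a). It also follows that $z|w_i^{k'}-w_i^k|\le7r_k\sqrt{zw_i^0}$, the first bound in (c). For the second, (b) lets us assume $k<\kappa$. Then $d_k>\nu$, and (1) gives $r_k\le d_k/1000$. ∎

**Lemma 4.** *The leader is active, and $A_{k+1}\subseteq A_k$. The set $A_k$ and the leader after phase $k$ are determined by the bids and by the clicks in rounds of phases $0,\dots,k$ that were given to their owners. If $j$ raises its bid, it keeps every round it had, it remains active if it was active, and no other agent becomes active.*

*Proof.* The leader satisfies (A2). Let $h\notin A_k$. Then (A1) also fails after phase $k+1$. By Lemma 3(c),
$$g_h^{k+1}<\max_lg_l^{k+1}-0.98\,d_k,$$
so (A2) fails too.

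Hence $A_{k+1}$ and the new leader depend only on the phase $0$ scores and on the new scores of the members of $A_k$. These agents have received all the rounds they own so far. The second statement follows by induction.

Finally, raising $b_j$ weakly raises the scores of $j$ and changes no other score. The last statement now follows by inspecting Algorithm 1. ∎

The central step is that the record settles the outcome of a round for all bids but at most one.

**Lemma 5.** *Fix $j$, $b_{-j}$ and a round $t$ of phase $k+1$. Let $\rho'$ agree with $\rho$ on the record $H$, and let $z<z'$ be in $V$. If the bid $z$ gets round $t$ on $\rho$, then the bid $z'$ gets round $t$ on $\rho'$.*

*Proof.* Suppose $z'$ does not get the round on $\rho'$. By Lemma 4, neither does $z$. So the outcome for $z$ differs between the two tables.

By Lemma 4, the two tables have the same reference run up to round $t$. Since $z$ gets round $t$ on $\rho$, agent $j$ belongs to $A_k$ in the reference run. Thus the functions $g_j^0,\dots,g_j^k$ are the same on both tables. So are all phase $0$ scores. Call the other agents *rivals*. On $\rho$, put
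$$w=w_j^0,\qquad m=\max_{l\ne j}g_l^0,\qquad N^s=\max_{l\ne j}g_l^s,\qquad u^s=g_j^s(1).$$

Let $\sigma$ be the least $s<k$ with $N^s<u^s-d_s/2$, or $\sigma=k$ if there is none. Call a rival *close* if it belongs to $A_{\sigma-1}$ in the reference run. If $\sigma=0$, all rivals are close. A close rival has the same scores on both tables through phase $\sigma$.

*Step 1: only close rivals matter.* Let $\sigma\ge1$. Let $G$ be the leader's score after phase $\sigma-1$ in the reference run; it is the same on both tables. By the minimality of $\sigma$, some rival $l_*$ has $g_{l_*}^{\sigma-1}\ge G-d_{\sigma-1}/2$ on $\rho$. This rival is close, so the same holds on $\rho'$.

A rival $l$ that is not close has $g_l^{\sigma-1}<G-d_{\sigma-1}$ on both tables. By Lemma 3(c), on both tables,
$$g_l^k<g_{l_*}^k-0.48\,d_{\sigma-1}<g_{l_*}^k-d_k .$$
So after phase $k$, whatever $j$ bids, $l$ is not the best rival and fails (A2).

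Since the outcome for $z$ differs, some close rival has different phase $k$ scores on the two tables. Therefore $\sigma<k$. By Lemma 3(b), also $\sigma<\kappa$ and $m>\nu$. Thus
$$N^\sigma<u^\sigma-d_\sigma/2,\qquad d_\sigma>\nu,\qquad m>\nu.\tag{3}$$

*Step 2: $z$ and $z'$ are near each other.* Let $h$ own round $t$. On $\rho$, define
$$\beta=\begin{cases}N^k-d_k&\text{if }h=j,\\ \max\{N^k,\ g_h^k+d_k\}&\text{if }h\ne j.\end{cases}$$
Define $\beta'$ in the same way on $\rho'$.

Condition (A1) does not depend on which table is used, and it fails for $h$ at both bids. If $h=j$, this is because $z'$ loses on $\rho'$, and then $m>4d_k$. If $h\ne j$, it is because $z$ wins on $\rho$ and $z'>z$.

Hence $j$ gets the round if its score exceeds the threshold just defined, and only if its score is at least that threshold. This gives
$$\beta\le g_j^k(z)\le g_j^k(z')\le\beta' .$$
By Lemma 3(c), the two phase $k$ scores of a close rival differ by at most $14r_\sigma\sqrt m$. By Step 1, the same bound holds for $\beta'-\beta$. Lemma 3(a) now gives
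$$0.99\,w(z'-z)\le14a\sqrt{d_\sigma m}.\tag{4}$$

*Step 3: $z$ is away from $0$ and $1$.* Lemma 3(a) gives $N^k\ge0.99m$. So $\beta\ge0.74m$ in both cases. Since $g_j^k(z)\le1.01wz$,
$$wz\ge m/2.\tag{5}$$

On $\rho'$, the best rival after phase $k$ is close, so its phase $\sigma$ score is at most $N^\sigma$. Using Lemma 3(c), (3) and $d_k\le d_\sigma/4$,
$$\beta'\le N^\sigma+0.26\,d_\sigma<u^\sigma-0.24\,d_\sigma\le u^k-0.23\,d_\sigma .$$
Since $u^k-\beta'\le u^k-g_j^k(z)\le1.01w(1-z)$,
$$w(1-z)\ge d_\sigma/5.\tag{6}$$

*Step 4: the contradiction.* By (5) and (6), $d_\sigma m\le10w^2z(1-z)$. Substituting in (4) and using (1),
$$(z'-z)^2\le2000\,a^2z(1-z)<Kz(1-z)/R.$$
Since $w\le1$, (3), (5) and (6) give $z>\nu/2$ and $1-z>\nu/5$. Hence $z(1-z)>\nu/10$. This contradicts Lemma 2. ∎

*Proof of Theorem 1.* The allocation uses only observed clicks by Lemma 4. Suppose $j$ is shown in phase $k+1$. Then $j\in A_k$, so it has received all the rounds it owns in phases $0,\dots,k$. Every rival that is active in the reference run is also active in the actual run. The planner can therefore replay the reference run, recover $H$ and determine (2).

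The price $p$ does not depend on $b_j$, and bids below $p$ do not get the round. Let $z'>p$. Some $z<z'$ in $V$ gets the round on a table that agrees with $\rho$ on $H$. That table has the same record as $\rho$, so by Lemma 5 the bid $z'$ gets the round on $\rho$. Lemma 1 completes the proof. ∎

We turn to the regret.

**Theorem 2.** *$V$-SE has worst case regret $O(R\log T)$.*

*Proof.* By (F1), with probability at least $1-2/T$ we have $|\sqrt{f_i^k}-\sqrt{\mu_i}|\le r_k$ for all agents and complete phases. The complementary event contributes at most $2$.

On this event $w_i^k=f_i^k$ for $k\le\kappa$, because $r_{k-1}+r_k=3r_k$. As $r_\kappa\le a\sqrt\nu$, for every $k$ we have
$$|w_i^k-\mu_i|\le2r_k+2a\sqrt\nu .$$
Also $c_i\sqrt{w_i^0}\le\sqrt\nu$, so $c_i|w_i^0-\mu_i|\le2a\sqrt\nu+a^2\le3a\sqrt\nu$. Therefore
$$|g_i^k-W_i|\le e_k:=2r_k+5a\sqrt\nu .$$

In phase $k+1$, the leader has gap at most $2e_k$. An active owner has a score within $5d_k$ of the leader's; under (A1) this follows from Lemma 3(a). Its gap is thus at most $5d_k+2e_k$. We split the rounds after phase $0$ into two classes.

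*Rounds with gap at most $4e_k$.* Let $T_{k+1}\le Kn4^{k+1}$ be the length of phase $k+1$. Then $r_kT_{k+1}\le2\sqrt{KLT_{k+1}}$. The lengths of complete phases grow geometrically, so $\sum_k\sqrt{T_{k+1}}\le3\sqrt T$. By (1), these rounds cost at most
$$48\sqrt{KTL}+20a\sqrt\nu\,T\le48\sqrt{KTL}+R.$$

*The other rounds.* Each goes to its owner $h$, and $\Delta_h<10d_k$. Summing $n4^{k+1}\Delta_h$ over the $k$ with $4^k<10/\Delta_h$ gives at most $54n$ per agent.

Phase $0$ costs at most $Kn$. The total is at most $55Kn+48\sqrt{KTL}+R+2=O(R\log T)$. ∎

### 4.2 A Lower Bound for the Regret

**Theorem 3.** *Let $[x,y]$ contain two points of $V$. Put $\varepsilon=y-x$, and suppose $\varepsilon\le x$ and $y\le1-\varepsilon$. Consider the instance with all values $1$, $\mu_1=1/2$, and $\mu_l=(x-\varepsilon)/2$ for $l\ne1$. If a DSIC and IR mechanism has regret $R_0$ on this instance and worst case regret $\bar R$, then*
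$$\bar R\ge\frac{\varepsilon T}{8}\exp\Big(-\frac{18\,\varepsilon^2R_0}{(K-1)\,y(1-x)}\Big).\tag{7}$$

*Proof.* Take $z<z'$ in $V\cap[x,y]$. Throughout, all agents other than $1$ have value $1$ and bid $1$. Let $E_t$ be the event that agent $1$, bidding $1$, gets round $t$ at a price of at most $z$. We claim that
$$\{\text{bid $z$ gets round $t$}\}\subseteq E_t\subseteq\{\text{bid $z'$ gets round $t$}\}.\tag{8}$$

These events depend only on earlier columns of the table, so we may assume $\rho_1(t)=1$. If the bid $z$ gets the round, IR bounds its price by $z$. An agent of value $1$ can then earn $1-z$, so DSIC forces $E_t$. On $E_t$, an agent of value $z'$ earns a positive amount by bidding $1$. She must therefore get the round when truthful. This proves (8).

In the stated instance each $l\ne1$ has gap at least $(1-x)/2$. Hence some $l$ has
$$\mathbb E_\mu[N_l]\le\frac{2R_0}{(K-1)(1-x)}.$$
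Obtain $\mu'$ by raising this CTR to $(y+\varepsilon)/2$. Then $kl(\mu_l,\mu_l')\le9\varepsilon^2/y$.

Under $\mu$ with $\theta_1=z$, each round denied to agent $1$ costs at least $\varepsilon/2$. Under $\mu'$ with $\theta_1=z'$, each round given to agent $1$ costs at least $\varepsilon/2$. By (8),
$$2\bar R\ge\frac\varepsilon2\sum_t\big(\mathbb P_\mu(E_t^c)+\mathbb P_{\mu'}(E_t)\big).$$
Each $E_t$ is determined by the run in which all bids are $1$. Applying (F3) to that run gives (7). ∎

We can now state the main result.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $T\ge K\ge2$ and all $V\subseteq(0,1]$ containing $1$, the optimal worst case regret $R^*$ of deterministic DSIC and IR mechanisms satisfies*
$$c\,\big(\sqrt{KT}+\Phi\big)\le R^*\le C\,\big(\sqrt{KT}+\Phi\big)\log T .$$

*Proof.* The upper bound is Theorems 1 and 2. Taking all values equal to $1$, (F2) gives $R^*=\Omega(\sqrt{KT})$.

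Let $[x,y]$ contain two points of $V$, and put $\varepsilon=y-x$. If $x<\varepsilon$ or $y>1-\varepsilon$, then $y(1-x)\le2\varepsilon$. The corresponding term of $\Phi$ is then at most $\min\{T\varepsilon,2K/\varepsilon\}\le\sqrt{2KT}$.

Otherwise apply (7), with $R_0\le\bar R$. According to whether the exponent is at least $-1$ or not, we get
$$\bar R\ge\frac{\varepsilon T}{8e}\qquad\text{or}\qquad\bar R\ge\frac{(K-1)\,y(1-x)}{18\,\varepsilon^2}.$$
Taking the supremum over intervals completes the proof. ∎

*Remark 1.* The lower bounds also hold for randomized mechanisms that are DSIC and IR for each outcome of their coins. One includes the coins among the observations.

*Remark 2.* To obtain Table 1, consider an interval of length $\varepsilon$ containing two values.

- For $V=(0,1]$ there is no constraint, and for the uniform grid $\varepsilon\ge\eta$. One balances $T\varepsilon$ against $K/\varepsilon^2$.
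- For $V=\{k^{-\alpha}\}$ we have $y=O(\varepsilon^{\alpha/(\alpha+1)})$. For the geometric grid we have $y=O(\varepsilon/\eta)$. Consecutive values attain these orders, and one balances $T\varepsilon$ against $Ky/\varepsilon^2$.

## 5 Logarithmic Regret for Finite Value Sets

$V$-SE is tuned for the worst case. Suppose now that distinct elements of $V$ differ by at least $\eta\in(0,1]$. We give a second mechanism that also inherits the instance-dependent guarantees of any bandit algorithm $\mathcal B$ for rewards in $[0,1]$. From here on, set
$$n=\lceil441L/\eta^2\rceil,\qquad a=\sqrt{L/n}\le\eta/21 .$$

The exploration *schedule* does not depend on the bids. It consists of sweeps $1,2,\dots$. Each sweep shows, in index order, every agent that has fewer than $n$ clicks. If agent $i$ gets its $n$th click in sweep $\tau_i$, its *checkpoint* is held at the end of that sweep. Simultaneous checkpoints are held in index order. Let $\hat\mu_l$ denote the current empirical CTR of agent $l$.

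> **Algorithm 2: Buyout($\mathcal B$)**
>
> 1. Follow the schedule. At the checkpoint of $i$, compute $q_i=\max_{l\ne i}b_l\hat\mu_l/\hat\mu_i$.
>    - If $b_i>q_i+\eta/3$, or if this is the $K$th checkpoint and the pool is empty, then $i$ *buys out*. Exploration ends and $i$ gets all remaining rounds.
>    - Otherwise, if $b_i\ge q_i-\eta/3$, then $i$ joins the *pool*, with deadline $2\tau_i/b_i$.
>    - Otherwise $i$ *drops out*.
> 2. After the checkpoints of sweep $s$, end exploration if all $K$ checkpoints have been held, or if $s$ has reached the deadline of a pool member. Then run $\mathcal B$ afresh on the pool, with rewards $b_i\rho_i(t)$.
> 3. In an exploration round, the agent shown pays per click its least bid in $V$ under which exploration would still be running. Afterwards, it pays its least bid in $V$ under which its checkpoint would be held and it would not drop out.

Both prices are found by replaying the part of the schedule already observed.

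**Theorem 5.** *Buyout($\mathcal B$) is DSIC and IR for every $\mathcal B$, and is deterministic if $\mathcal B$ is. Its regret on any instance is at most*
$$\max_S\mathrm{Reg}_{\mathcal B}(S)+3Kn+2 .$$
*Here $S$ ranges over sets of agents containing an optimal agent, and $\mathrm{Reg}_{\mathcal B}(S)$ is the $T$-round regret of $\mathcal B$ on $S$.*

*Proof. Incentives.* Fix $i$, $b_{-i}$ and $\rho$. Consider any step of the schedule up to and including the checkpoint of $i$. If that step is reached under a bid $z$, it is reached under every $z'>z$. Indeed, no earlier checkpoint is the $K$th, and each earlier $q_l$ is nondecreasing in $b_i$. Raising $b_i$ thus creates no earlier buyout, pool member or deadline.

Suppose round $t$ precedes the checkpoint of $i$ in the schedule, or $i$ has no checkpoint. Then $i$ gets the round exactly when it is scheduled there and exploration is still running. The winning bids form an upward closed set, and the price is the least of them.

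Suppose round $t$ follows the checkpoint. Let $p$ be the least bid under which the checkpoint is held and $i$ does not drop out, or $\infty$ if there is none. Bids below $p$ do not get the round. A bid $z>p$ reaches the checkpoint and buys out, for one of two reasons:

- If $p\ge q_i-\eta/3$, then $z\ge p+\eta>q_i+\eta/3$.
- Otherwise this is the $K$th checkpoint and the pool is empty under $p$. It is then empty under $z$ as well.

So Lemma 1 applies to every round.

*Accuracy.* Let $X_l(s)$ count the clicks in the first $s$ exploration displays of $l$. By (F1), outside an event of probability $2/T$, we have $|\sqrt{X_l(s)}-\sqrt{s\mu_l}|\le\sqrt L$ for all $l$ and $s$. Assume this, and assume $W_*>0$. Then $l$ is explored at most $1.1n/\mu_l$ times, and $\tau_l\ge0.9n/\mu_l$ if its checkpoint is held.

At the checkpoint of $i$, each agent $l$ either has $n$ clicks or has been shown $\tau_i=n/\hat\mu_i$ times. In both cases
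$$\big|\sqrt{\theta_l\hat\mu_l}-\sqrt{W_l}\big|\le a\max\big\{\sqrt{\theta_l\hat\mu_l},\sqrt{\hat\mu_i}\big\}.\tag{9}$$

If $i$ is optimal, apply (9) to $i$ and to the agent attaining $q_i$. This gives $\sqrt{q_i}-a\max\{\sqrt{q_i},1\}\le\sqrt{\theta_i}+a$. Hence $\sqrt{q_i}\le\sqrt{\theta_i}+3a$ and $q_i\le\theta_i+7a$. So an optimal agent never drops out.

If $i$ is suboptimal and $q_i<\theta_i$, apply (9) to $i$ and to an optimal agent. This gives $\sqrt{\theta_i}-\sqrt{q_i}\le2a$, so $\theta_i\le q_i+4a$. Nor can a suboptimal agent find an empty pool at the $K$th checkpoint, since an optimal agent came earlier. So only optimal agents buy out.

*Regret.* Let $i$ be optimal. It is explored at most $1.1n/\mu_i$ times. At its checkpoint it either buys out or sets a deadline of at most $2.2n/W_*$. So at most $2.2n/W_*+1$ sweeps begin. Each costs at most $KW_*$, for a total of at most $3Kn$.

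Every deadline is at least $1.8n/W_*>1.1n/\mu_i$. So if $\mathcal B$ is started, the checkpoint of $i$ has been held and $i$ is in the pool. Given the history at that moment, the later clicks are still independent with means $\mu$. Whenever the pool $S$ contains an optimal agent, the remaining rounds thus cost at most $\mathrm{Reg}_{\mathcal B}(S)$ in expectation. The exceptional event contributes at most $2$. ∎

The deterministic algorithm MOSS has worst case regret $O(\sqrt{KT})$, and regret $O(\log T)$ on each fixed instance [1].

**Corollary 1.** *Buyout(MOSS) has regret $O(\log T)$ on each fixed instance, and worst case regret*
$$O\big(\sqrt{KT}+K\eta^{-2}\log T\big).$$
*Fix $\gamma>0$. For $V=\{\eta,2\eta,\dots,1\}$ with $(K/T)^{1/3}T^\gamma\le\eta\le1/4$, this worst case bound is optimal up to a factor depending only on $\gamma$.*

*Proof.* The upper bounds follow from Theorem 5. For the lower bound, apply Theorem 3 to consecutive grid points $x\le1/2<y$, so that $y(1-x)\ge1/4$. With $s=72\eta^2\bar R/(K-1)$, (7) gives
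$$e^{2s}\ge se^s\ge9\eta^3T/K\ge T^{3\gamma}.$$
Thus $\bar R=\Omega(\gamma K\eta^{-2}\log T)$. Combine this with (F2). ∎

## 6 Extension to Multi-Slot SSA

Keep $V$, $n$ and $a$ as in Section 5, and let there be $M<K$ slots. In round $t$ the user looks at the first $D_t$ slots. The depths $D_t$ are unobserved, i.i.d. and independent of $\rho$. The probabilities $\Gamma_m=\mathbb P(D_t\ge m)$ are known, with $1=\Gamma_1\ge\dots\ge\Gamma_M>\Gamma_{M+1}=0$. Agent $i$ in slot $m$ is clicked when $D_t\ge m$ and $\rho_i(t)=1$. Regret is measured against the best assignment of agents to slots.

> **Algorithm 3: multiple slots**
>
> 1. Let $\bar s=\lceil\sqrt{Tn/K}\rceil$. Show each agent $i$ in turn in slot $1$, until it has $n$ clicks or $\bar s$ displays there. Fill the other slots without using the bids. These rounds are free. Let $\tau_i$ be the number of displays, and put $w_i=n/\tau_i$.
> 2. For $d\le M$, let $q_{i,d}$ be the $d$th largest of the numbers $b_lw_l/w_i$ with $l\ne i$. Let $p_{i,d}=\min\{z\in V:z\ge q_{i,d}-\eta/3\}$, or $\infty$ if there is no such $z$.
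> 3. Call an assignment *admissible* if, for all $i$ and $d$, it puts $i$ in the top $d$ slots when $b_i>q_{i,d}+\eta/3$, and does not when $b_i<q_{i,d}-\eta/3$.
> 4. Run CombUCB1 [11] on the admissible assignments. Its items are the pairs $(i,m)$, with rewards $b_i\rho_i(t)\mathbb 1[D_t\ge m]$.
> 5. Agent $i$ in slot $m$ pays $\Gamma_m^{-1}\sum_{d=m}^M(\Gamma_d-\Gamma_{d+1})\,p_{i,d}$ per click.

Sorting by $b_iw_i$ always gives an admissible assignment. With at most $KM$ items and $M$ items per solution, CombUCB1 has regret $O(M\sqrt{KT\log T}+M^2K)$, and $O(\log T)$ on each fixed instance [11].

**Theorem 6.** *Algorithm 3 is deterministic and IR. For every $b_{-i}$, $\rho$ and $D_1,\dots,D_{t-1}$, the truthful bid maximizes the utility of $i$ in round $t$, in expectation over $D_t$. The worst case regret is $O(\eta^{-1}M\sqrt{KT\log T}+M^2K)$. On each fixed instance with positive CTRs, the regret is $O(\log T)$.*

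*Proof.* An agent in slot $m$ has $p_{i,d}\le b_i$ for all $d\ge m$, which gives IR. After exploration, the expected utility of $i$ in round $t$ is
$$\rho_i(t)\sum_{d:\ i\text{ is in the top }d}(\Gamma_d-\Gamma_{d+1})(\theta_i-p_{i,d}).$$
The price $p_{i,d}$ does not depend on $b_i$. Bids above it are placed in the top $d$, and bids below it are not. So the truthful bid collects every positive term and no negative term.

Let $\bar\mu_i=\max\{\mu_i,n/\bar s\}$. By (F1) and the stopping rule, with probability at least $1-2/T$ we have $(1-a)^2\le\bar\mu_i/w_i\le(1+a)^2$ for all $i$. Each ratio $w_l/w_i$ is then within a factor $1\pm5a$ of $\bar\mu_l/\bar\mu_i$.

Sort the agents by $\theta_i\bar\mu_i$. An agent in the top $d$ has $q_{i,d}\le\theta_i+5a$, and any other agent has $q_{i,d}\ge\theta_i-5a$. Since $5a<\eta/3$, this assignment is admissible. It loses at most $Mn/\bar s$ per round. Exploration costs at most $MK\bar s$. Adding the regret of CombUCB1 gives the worst case bound.

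On a fixed instance with positive CTRs, $\bar\mu=\mu$ for large $T$. On the event above, an optimal assignment is then admissible, and exploration takes at most $\sum_i1.1n/\mu_i=O(\log T)$ rounds. ∎

## 7 Extensions to Other Notions of Truthfulness

### 7.1 Strict Incentives

Our mechanisms exploit the indifference of an agent whose value equals her price. For finite $V$, this indifference can be removed cheaply.

For each agent $i$ and each pair of consecutive values, reserve one round and offer it to $i$ at the midpoint price. If $b_i$ is lower, give the round free to a fixed other agent. Ignore the clicks in these rounds. Lemma 1 still applies, and the regret grows by at most $K|V|$. Whenever $\mu_i>0$, every misreport now strictly lowers the expected utility of $i$.

### 7.2 Truthfulness for Total Utility

In [4], truthful bidding need only maximize the total utility over all rounds, for each table. The total payment must lie between $0$ and the bid times the number of clicks. Our single slot mechanisms satisfy this weaker requirement. On the uniform grid, it does not permit a better rate.

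**Proposition 1.** *Let $V=\{\eta,2\eta,\dots,1\}$, let $\varepsilon\le1/16$ be a positive multiple of $\eta$, and put $\Lambda=1+\log(1/\varepsilon)$. Every deterministic mechanism that is truthful in this sense has worst case regret*
$$\bar R\ge cK\varepsilon^{-2}\log\frac{c\,\varepsilon^3T}{K\Lambda},$$
*where $c>0$ is an absolute constant.*

*Proof.* Fix $z\in V\cap[1/4,1/2]$. Let all agents other than $1$ have value $1$ and bid $1$. Let $\mu_1=1/2$ and $\mu_l=(z-2\varepsilon)/2$ for $l\ne1$. When $\theta_1=1$, some $l\ne1$ has $\mathbb E_\mu[N_l]\le4\bar R/(K-1)$. Obtain $\mu'$ by raising its CTR to $(z+2\varepsilon)/2$. Then $kl(\mu_l,\mu_l')\le37\varepsilon^2$.

Let $Q(v)$ and $U(v)$ be the clicks and total utility of agent $1$ when she has value $v$ and bids truthfully. Let $S=\sum_t\rho_1(t)$. Truthfulness gives $\eta Q(v)\le U(v+\eta)-U(v)\le\eta Q(v+\eta)$, and the payment condition gives $0\le U(\eta)\le\eta Q(\eta)$. Summing,
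$$(1-z+\varepsilon)S-Y\le U(1)\le(1-z-\varepsilon)S+Y',$$
where
$$Y=\eta\sum_{z-\varepsilon\le v<1}(S-Q(v))\ge0,\qquad Y'=\eta\sum_{v\le z+\varepsilon}Q(v)\ge0 .$$

For $v$ in the first sum, the regret bound gives $\mathbb E_\mu[S-Q(v)]\le\bar R/(v-z+2\varepsilon)$. For $v$ in the second, it gives $\mathbb E_{\mu'}[Q(v)]\le\bar R/(z+2\varepsilon-v)$. So $\mathbb E_\mu Y$ and $\mathbb E_{\mu'}Y'$ are at most $\Lambda\bar R$. By (F2), also $\mathbb E|S-T/2|\le\sqrt T/2=O(\bar R)$.

The event $E=\{U(1)\ge(1-z)T/2\}$ is determined by the run with all bids $1$. Its complement implies $Y+|S-T/2|\ge\varepsilon T/2$, and $E$ implies the same with $Y'$. Markov's inequality and (F3) give
$$O\Big(\frac{\Lambda\bar R}{\varepsilon T}\Big)\ge e^{-s},\qquad s=\frac{148\,\varepsilon^2\bar R}{K-1}.$$
Hence $e^{2s}\ge se^s=\Omega(\varepsilon^3T/(K\Lambda))$, and the claim follows. ∎

Taking $\varepsilon$ of order $\max\{\eta,(K\log T/T)^{1/3}\}$, and using (F2), recovers the last row of Table 1 up to logarithmic factors.

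## 8 Conclusion

The cost of deterministic truthfulness in a bandit auction is governed by the spacing of the possible values, through the single quantity $\Phi$. A continuum of values gives the known $T^{2/3}$ rate. Any fixed finite set gives the same orders of regret in $T$ as learning without incentives. Infinite discrete sets give every exponent in between.

Three questions remain. The first is to close the logarithmic gap in Theorem 4. The second is to find the analogue of $\Phi$ for total-utility truthfulness on sets other than uniform grids. The third is the optimal dependence on $\eta$ with multiple slots.
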